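# Robust Learning — Transfer Theorems for Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is robustly **I**-learnable if all its images under general recursive operators are **I**-learnable. Robustness was introduced to find out which separations between learning types are artifacts of self-referential coding, a question that has been studied for particular types and hierarchies. We prove general theorems instead. Let **J** be any learning type that is given by countably many learners and is *invariant*: a class is **J**-learnable whenever some recursive prefix recoding of it is. If **I** is learning in the limit (**Ex**), conforming learning by total machines, or confident learning, then
$$\mathbf{RobustI}\subseteq\mathbf J\iff \mathbf I\subseteq\mathbf J .$$
The same holds for behaviourally correct learning, provided that **J** also gains nothing from advice computable in the limit. In that case the separating class can be chosen so that none of its infinite images is **J**-learnable. Particular choices of **J** give the theorems of Fulk and of Jain, and answer the questions on consistency posed by Case, Jain, Stephan and Wiehagen.

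## 1 Introduction

Every recursively enumerable class of recursive functions can be learned in the limit by searching through it [Gol67]. The standard examples of learning beyond such classes consist of functions that display their own programs, and a simple transformation erases the display. Bārzdiņš therefore proposed to study classes that stay learnable under all effective transformations. He conjectured that enumeration suffices for these *robustly* learnable classes. Fulk [Ful90] refuted the conjecture and asked, more generally, which separations of inductive inference have robust witnesses.

The refutation leaves open whether Bārzdiņš was right in a weaker form. Robust learnability might still force a class to be learnable in some better way. Case, Jain, Stephan and Wiehagen [CJSW04] looked for such a "borderline" inside **Ex**, and they found one for *uniformly* robust learning, where the learner must be computed from the operator. Every uniformly robustly **Ex**-learnable class is consistently learnable. They asked whether this remains true without uniformity.

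Their question, Bārzdiņš' conjecture, and Fulk's question about **Bc** versus **Ex** all have the form "is **RobustI** ⊆ **J**?". We answer this question for four types **I** and a general family of types **J**. We assume that **J** is given by countably many learners, and that it is *invariant*, meaning that a recursive prefix recoding cannot turn an unlearnable class into a learnable one. Consistent, conforming, reliable, confident, team and oracle learning all qualify.

Section 3 treats **I** = **Ex** and **I** = $\mathcal R$**Conf**, conforming learning by total machines. For every **J** as above, **RobustI** ⊆ **J** holds only if **I** ⊆ **J** (Theorem 13 and Corollary 14). Hence no such type properly inside **Ex** is a borderline, and Bārzdiņš' conjecture cannot be repaired by putting one in the place of enumeration. Section 4 proves the same for **I** = **Confident**.

Section 5 treats **I** = **Bc**, under the further assumption that **J** gains nothing from advice that can be computed in the limit from the data. Here both sides of the separation become robust: all images of the witness are in **Bc**, and no infinite image is in **J** (Theorem 21). Section 6 deduces that, for these four types, robust learnability is not itself a type given by countably many learners.

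The proofs do not try to protect a code against an operator. We start with a class that is as hard as any in **I** and contains many copies of itself. For a given operator we find a subclass, just as hard, on which the operator either loses nearly everything or can be made to transmit new codes. We then treat the operators one after another.

The conclusion does depend on **I**. It fails for reliable learning, whose robust part is learning by enumeration [Zeu86], and the anomaly hierarchies also collapse under robustness [Ful90]. The closest earlier positive results are robust separations of particular types: **Ex** from enumeration [Ful90], **Bc** from **Ex** [Jai99], the levels of the mind change and team hierarchies [JSW01], and several consistent and conforming types [CJSW04]. The hierarchy results of [JSW01] are not covered by our theorems. For the stronger notion of hyperrobustness, Bārzdiņš' conjecture is true [OS02].

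Several ingredients are borrowed. Nested trees on which an operator is constant or one-one come from Spector's construction of a minimal degree [Spe56]. Requirements of the form "separate two images or force them to agree" appear in [CJSW04, Lemma 41]. Section 4 uses Fulk's device of letting a class accumulate at the zero function, and learning from a bound on a program [FW79]. The link between **Bc** and isolated branches is due to Merkle and Stephan [MS96]. Recodings are a restricted form of the reductions in [FKS95].

Surveys of the area are [JS03, ZZ08].

## 2 Notation and Preliminaries

$N$ is the set of natural numbers, $\mathcal R$ the class of total recursive functions, and $\mathcal R_{0,1}$ the class of those with values in $\{0,1\}$. We fix an acceptable numbering $\varphi$. The finite part of $\varphi_p$ computed within $s$ steps is $\varphi_{p,s}$. $K$ is the halting problem, and $\langle\cdot,\cdot,\cdot\rangle$ is a recursive bijection from $N^3$ onto $N$.

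SEG is the set of finite strings over $N$, $\Lambda$ is the empty string, and $f[n]=f(0)\cdots f(n-1)$. Strings and infinite sequences are regarded as partial functions. We write $\eta\sim\eta'$ if $\eta$ and $\eta'$ agree wherever both are defined. For strings this means that they are comparable. The recursion theorem is used with parameters, so the indices it provides depend effectively on the given data.

### 2.1 Function Identification

A *machine* is a partial recursive map from SEG to $N$. It *converges* on $f$ to $p$ if $\mathbf M(f[n])=p$ for almost all $n$. A *type* is a set of subclasses of $\mathcal R$.

**Definition 1** (see [CJSW04] for the origins). A class $\mathcal C\subseteq\mathcal R$ belongs to the indicated type if there is a machine $\mathbf M$ with the indicated property.

- **Ex**: on each $f\in\mathcal C$, $\mathbf M$ converges to a program for $f$.
- **Bc**: for each $f\in\mathcal C$, almost all $\mathbf M(f[n])$ are programs for $f$.
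- **Cons**: as for **Ex**, and $\mathbf M(\sigma)$ is defined with $\sigma\subseteq\varphi_{\mathbf M(\sigma)}$ whenever $\sigma\subseteq f\in\mathcal C$.
- **Conf**: as for **Cons**, with $\sigma\sim\varphi_{\mathbf M(\sigma)}$ in place of $\sigma\subseteq\varphi_{\mathbf M(\sigma)}$.
- $\mathcal R$**Cons**, $\mathcal R$**Conf**: as for **Cons** and **Conf**, with $\mathbf M$ total.
- **Confident**: as for **Ex**, and $\mathbf M$ converges on every total function.
- **Reliable**: as for **Ex**, $\mathbf M$ is total, and its limit is correct on every total function on which it converges.

**NUM** consists of the subclasses of recursively enumerable classes of total functions. $\mathbf{Team}_n\mathbf J$ consists of the unions of $n$ classes from **J**.

We use the following known facts.

**Theorem 2**

(a) [CJSW04, Theorem 10] *$\mathbf{NUM}\subseteq\mathbf{Conf}\cap\mathbf{Reliable}$, $\mathbf{Ex}\not\subseteq\mathbf{Reliable}$, $\mathbf{Reliable}\not\subseteq\mathbf{Conf}$, $\mathbf{Confident}\not\subseteq\mathbf{Conf}$, and $\mathcal R\mathbf{Conf}\not\subseteq\mathbf{Cons}$.* The last goes back to [Wie78].

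(b) [Bar74, CS83] *$\mathcal R_{0,1}\notin\mathbf{Bc}$.*

(c) [Smi82] *$\mathbf{Bc}\not\subseteq\mathbf{Team}_n\mathbf{Ex}$ for all $n\ge1$.*

### 2.2 Operators and Recodings

We represent a *recursive operator* by a total recursive monotone map $\Theta$ from SEG to SEG. For a partial function $\eta$ we put $\Theta(\eta)=\bigcup\{\Theta(\tau)\mid\tau\in\mathrm{SEG},\ \tau\subseteq\eta\}$. As far as total images of total functions are concerned, this is the usual notion. The operator is *general recursive* if it maps total functions to total functions.

**Definition 3** [Ful90, JSW01] $\mathcal C\in\mathbf{RobustI}$ if $\Theta(\mathcal C)\in\mathbf I$ for every general recursive $\Theta$.

**Definition 4** A *recoding* is a total recursive map $T$ from SEG to SEG such that $T(\sigma)$ is a proper prefix of $T(\sigma a)$, and $T(\sigma a)\not\sim T(\sigma b)$ for $a\ne b$. A *copy* of $\mathcal C$ is a class $T(\mathcal C)$, where $T$ is a recoding.

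Recodings are general recursive operators and are closed under composition. One example is the *unary code*, which replaces each letter $a$ by $1^a0$.

We often define a recoding only on the strings over a finite alphabet. It then extends effectively to SEG: at the first foreign letter $a$, append a sufficiently large number coding $a$, and copy all later letters.

**Definition 5** Let **J** be a type.

(a) **J** is *countably generated* if there are classes $\mathcal L_0,\mathcal L_1,\dots$ with $\mathbf J=\{\mathcal C\mid(\exists m)\,[\mathcal C\subseteq\mathcal L_m]\}$.

(b) **J** is *invariant* if it contains every class that has a copy in **J**.

(c) **J** is *patient* if the following holds. Whenever a total machine converges on each $f\in\mathcal C$, say to $a(f)$, and $\{a(f)\cdot f\mid f\in\mathcal C\}\in\mathbf J$, then $\mathcal C\in\mathbf J$. Here $a\cdot f$ is the sequence $f$ preceded by the letter $a$.

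In (a), $\mathcal L_m$ is typically the class learned by the $m$-th admissible learner. No effectivity is required.

### 2.3 Some Useful Propositions

**Proposition 6** *The types* **Ex**, **Bc**, **Cons**, **Conf**, $\mathcal R$**Cons**, $\mathcal R$**Conf**, **Confident** *and* **Reliable** *are countably generated and invariant.* **Ex** *and* **Bc** *are patient. All this remains true when the learners have a fixed oracle. Each of the three properties is preserved by forming* $\mathbf{Team}_n\mathbf J$ *and by countable unions of types.*

PROOF. There are only countably many machines, which gives countable generation.

Suppose that $\mathbf M$ learns $T(\mathcal C)$. On input $\sigma$, compute $p=\mathbf M(T(\sigma))$ and output a program, depending only on $p$, for $\bigcup\{\tau\mid T(\tau)\subseteq\varphi_p\}$. This preserves correctness, convergence, totality of the machine, consistency and conformity. For reliability, pad the output so that it also records the number of mind changes of $\mathbf M$ along $T(\sigma)$.

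For patience, run the given learner on the data preceded by the current guess at $a(f)$. Delete the first value of each conjectured function. The last assertion follows directly from the definitions. ∎

The types **Ex**, $\mathcal R$**Conf**, **Confident** and **Bc** are closed under subclasses. They are also closed under adding a function $f\in\mathcal R$: conjecture $f$ until the data contradict it, and then follow the old learner. The next proposition therefore applies to them.

**Proposition 7** *Let* **I** *be closed under subclasses and under adding a recursive function, and let* **J** *be countably generated. Let $\mathfrak F$ be a nonempty family of subclasses of $\mathcal R_{0,1}$, none of them in* **J**. *Suppose that for each $\mathcal G\in\mathfrak F$ and each general recursive $\Theta$ there is a $\mathcal G'\in\mathfrak F$ with $\mathcal G'\subseteq\mathcal G$ and $\Theta(\mathcal G')\in\mathbf I$. Then some subclass of $\mathcal R_{0,1}$ is in $\mathbf{RobustI}-\mathbf J$.*

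PROOF. List the general recursive operators, non-effectively, as $\Theta_0,\Theta_1,\dots$. Choose $\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots$ in $\mathfrak F$ with $\Theta_k(\mathcal G_k)\in\mathbf I$. Let $\mathcal L_0,\mathcal L_1,\dots$ generate **J**, and pick $f_k\in\mathcal G_k-\mathcal L_k$.

The class $\{f_k\mid k\in N\}$ is not in **J**. For each $k$, all but finitely many of its members are in $\mathcal G_k$. Hence its image under $\Theta_k$ is in **I**. ∎

## 3 Robust Learning in the Limit

This section proves the transfer theorem for **Ex** and $\mathcal R$**Conf**, Theorem 13 below. We first describe a hardest class for each of the two types.

Let $A=\{0,1,\#\}$, where $\#$ stands for the number 2. An occurrence of $\#$ at position $\langle p,d,r\rangle$ *names* the program $p$ and has the *tag* $d$. Tags are needed only in Section 4. If $\sigma$ contains $\#$, then $p(\sigma)$ is the program named by its last $\#$.

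Call $\sigma\in A^*$ *refuted* if it contains $\#$, does not end in $\#$, and $\sigma\not\sim\varphi_{p(\sigma)}$. Call it *legal* if none of its prefixes, itself included, is refuted. The illegal strings form a recursively enumerable set. Put

$$\mathcal U=\{y\in A^{N}\mid y\text{ has a last }\#\text{, and it names a program for }y\},$$
$$\mathcal V=\{y\in\mathcal U\mid\text{all prefixes of }y\text{ are legal}\}.$$

Let $\mathbf M_*(\sigma)=p(\sigma)$ if $\sigma$ contains $\#$ and does not end in $\#$. Otherwise let $\mathbf M_*(\sigma)$ be a fixed program for the empty function. This machine witnesses $\mathcal U\in\mathbf{Ex}$ and $\mathcal V\in\mathcal R\mathbf{Conf}$.

We write $\mathrm{ann}(\rho,p)$ for the shortest string $\rho\#^j$, $j\geq1$, whose last letter names $p$.

**Lemma 8** *From a total machine $\mathbf M$ and a string $\rho\in A^*$ one can compute a recoding $S$ into $A^*$ with $\rho\#\subseteq S(\Lambda)$ such that:*

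(a) *If $\mathbf M$ converges on $f$ to a program for $f$, then $S(f)\in\mathcal U$.*

(b) *If $\sigma\sim\varphi_{\mathbf M(\sigma)}$ for all $\sigma\subseteq\tau$, then no prefix of $S(\tau)$ longer than $\rho$ is refuted.*

PROOF. By the recursion theorem we may use a program $p'$ for $S(\varphi_p)$, computed from $p$. Let $S(\Lambda)=\mathrm{ann}(\rho,\mathbf M(\Lambda)')$ and
$$S(\sigma a)=\begin{cases}S(\sigma)1^a0,&\text{if }\mathbf M(\sigma a)=\mathbf M(\sigma);\\ \mathrm{ann}(S(\sigma),\mathbf M(\sigma a)')1^a0,&\text{otherwise.}\end{cases}$$
The words $\#^j1^a0$ are pairwise incomparable, so $S$ is a recoding. We have $p(S(\sigma))=\mathbf M(\sigma)'$, and new letters $\#$ appear only at mind changes. This gives (a).

For (b), let $\eta\subseteq S(\tau)$ be longer than $\rho$ and not end in $\#$. Then $\eta\subseteq S(\sigma)$ and $p(\eta)=\mathbf M(\sigma)'$ for some $\sigma\subseteq\tau$. From $\sigma\sim\varphi_{\mathbf M(\sigma)}$ we get $S(\sigma)\sim S(\varphi_{\mathbf M(\sigma)})$, so $\eta$ is not refuted. ∎

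An **Ex**-learner can be made total by delaying its outputs. Taking $\rho=\Lambda$, we see that every class in **Ex** has a copy inside $\mathcal U$, and every class in $\mathcal R$**Conf** has a copy inside $\mathcal V$.

**Lemma 9** *Let $(\mathcal X,\mathbf I)$ be $(\mathcal U,\mathbf{Ex})$ or $(\mathcal V,\mathcal R\mathbf{Conf})$. For each general recursive $\Theta$ there is a recoding $T$ with $T(\mathcal X)\subseteq\mathcal X$ and $\Theta(T(\mathcal X))\in\mathbf I$.*

PROOF. We treat the two cases together. When $\mathcal X=\mathcal U$, every string counts as legal and none as refuted. Finite classes are in **I**, so we may assume:

$$\Theta(S(\mathcal X))\text{ is infinite for every recoding }S\text{ with }S(\mathcal X)\subseteq\mathcal X.\tag{1}$$

This lets us steer the image away from any finitely many functions.

**Claim 10** *There is a partial recursive procedure with the following properties. Its input is a string $\rho\in A^*$ and a finite set $G\subseteq\mathcal R$, given by programs. It halts if $\rho$ is legal. Whenever it halts, it returns a string $w\supseteq\rho\#$ in $A^*$ such that $\Theta(w)\not\sim g$ for all $g\in G$, and no prefix of $w$ longer than $\rho$ is refuted.*

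PROOF. For $\mathcal X=\mathcal U$, simply search for $w$. It exists by (1) and Lemma 8, applied to $\mathbf M_*$ and $\rho$.

For $\mathcal X=\mathcal V$ we search in steps $s=0,1,\dots$, using programs that stop producing values once the search succeeds. By the recursion theorem, let $\mathbf M(\sigma)$ be a program for
$$\bigcup\{\varphi_{\mathbf M_*(\sigma),s}\mid\text{the search has not succeeded before step }s\},$$
depending on $\sigma$ only through $\mathbf M_*(\sigma)$. Let $S$ be given by Lemma 8 for $\mathbf M$ and $\rho$. At step $s$, look for $\tau\in A^*$ with $|\tau|\le s$ such that

- $\sigma\sim\varphi_{\mathbf M_*(\sigma),s}$ for all $\sigma\subseteq\tau$, and
- $\Theta(S(\tau))\not\sim g$ for all $g\in G$.

If there is one, return $w=S(\tau)$.

If the search succeeds at step $s$, then $\varphi_{\mathbf M(\sigma)}=\varphi_{\mathbf M_*(\sigma),s}$ for all $\sigma$. By Lemma 8(b), $w$ is as required.

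Suppose that $\rho$ is legal and the search never succeeds. Then $\varphi_{\mathbf M(\sigma)}=\varphi_{\mathbf M_*(\sigma)}$ for all $\sigma$, so $S(\mathcal V)\subseteq\mathcal V$ by Lemma 8. Every prefix of a member of $\mathcal V$ passes the first test and therefore fails the second. Hence $\Theta(S(\mathcal V))\subseteq G$, contradicting (1). □

We now define $T$ on $A^*$ so that $\Theta(T(y))$ reveals each prefix of $y$ that ends in $\#$. Put $T(\Lambda)=\Lambda$. Stage $m$ defines $T$ on $A^{m+1}$, and all these values are declared together when the stage ends.

For $\nu\in A^*$ ending in $\#$, the *chain of $\nu$* consists of the strings $\tau\in A^*$ with $\nu\subseteq\tau$ and $\tau(x)=\varphi_{p(\nu)}(x)$ for $|\nu|\le x<|\tau|$. By the recursion theorem we may use a program $q(\nu)$ for
$$\bigcup\{T(\tau)\mid\tau\text{ is in the chain of }\nu\text{ and }T(\tau)\text{ is defined}\}.$$

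**Stage $m$.** Put $Z=A^m$. While running steps 1 and 2, enumerate the illegal strings. Whenever one of them is in $Z$, delete it and restart at step 1.

1. For $\sigma\in Z$ let $g_\sigma=\Theta(T(\sigma)0^\infty)$.
2. Treat the strings $\sigma\in Z$ in turn. Let $G$ consist of all $g_\tau$ with $\tau\in Z$, and of $\Theta(w_\tau\#^\infty)$ for the $\tau$ already treated.

   For $j=0,1,\dots$, apply Claim 10 to $T(\sigma)0^j$ and $G$, obtaining $w$. Let $\beta$ be the shortest prefix of $\Theta(w)$ that is not a prefix of $g_\sigma$. Accept the first $j$ for which $|\beta|>m$ and $\beta\not\sim g_\tau$ for all $\tau\in Z$. Call the accepted values $j_\sigma,w_\sigma,\beta_\sigma$.
3. The functions $\Theta(w_\sigma\#^\infty)$, $\sigma\in Z$, are distinct. Find $\ell$ such that the strings $\alpha_\sigma=\Theta(w_\sigma\#^\ell)$ are pairwise incomparable. For $\sigma\in Z$ put $T(\sigma\#)=\mathrm{ann}(w_\sigma\#^\ell,q(\sigma\#))$.
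4. Find $L$ with $L>j_\sigma$ and $|\Theta(T(\sigma)0^L)|\ge|\beta_\tau|$ for all $\sigma,\tau\in Z$. For $\sigma\in Z$ and $a\in\{0,1\}$ put $T(\sigma a)=T(\sigma)0^La$.
5. For $\sigma\in A^m-Z$ and $a\in A$ put $T(\sigma a)=T(\sigma)a$. Let $Z_m=Z$.

**End stage $m$.**

Note that $Z_m$ contains every legal string of length $m$.

**Claim 11** *Every stage ends, $T$ is a recoding, and $T(\mathcal X)\subseteq\mathcal X$.*

PROOF. Suppose that $\sigma$ is legal, contains $\#$, and $T(\sigma)$ is defined. Let $\nu$ be its longest prefix ending in $\#$. Then
$$p(T(\sigma))=q(\nu),\text{ and every string in the chain of }\nu\text{ is comparable with }\sigma.\tag{2}$$
If $\sigma$ contains no $\#$, neither does $T(\sigma)$.

We first show by induction that $T$, as far as it is defined, maps legal strings to legal strings. Let $\sigma a$ be legal.

- If $a\neq\#$, then (2), applied to $\sigma a$, gives $T(\sigma a)\sim\varphi_{q(\nu)}$. So no new prefix is refuted.
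- If $a=\#$, then by (2) the function $\varphi_{q(\nu)}$ is a prefix of $T(\sigma)$ or extends some $T(\sigma b)$. All three strings $T(\sigma b)$ extend $T(\sigma)0^{j_\sigma}$, so this string is legal. The longer prefixes of $T(\sigma\#)$ are covered by Claim 10 or end in $\#$.

When $\sigma$ contains no $\#$, the appeals to (2) are unnecessary, because strings without $\#$ are never refuted.

Now suppose that stage $m$ starts but never ends. Then $T$ is defined only on strings of length at most $m$. For a legal $\sigma\in A^m$ containing $\#$, (2) gives $\varphi_{q(\nu)}\subseteq T(\sigma)$. Thus $T(\sigma)0^j$ is legal for all legal $\sigma\in A^m$ and all $j$. After the last restart, $Z$ contains only legal strings, so every call to Claim 10 halts.

For large $j$, the string $\Theta(T(\sigma)0^j)$ is longer than $m$ and conflicts with every $g_\tau\ne g_\sigma$. The string $\beta$ extends it and conflicts with $g_\sigma$. Hence some $j$ is accepted. Steps 3 to 5 halt as well, which is a contradiction.

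Since $L>j_\sigma$, the three strings $T(\sigma a)$ are pairwise incomparable, so $T$ is a recoding. Finally, let $y\in\mathcal X$, and let $\nu\subseteq y$ end with the last $\#$ of $y$. The last $\#$ of $T(y)$ names $q(\nu)$, and $\varphi_{q(\nu)}=T(y)$. All prefixes of $T(y)$ are legal. So $T(y)\in\mathcal X$. □

Define a machine $\mathbf N$ as follows.

**$\mathbf N(\gamma)$**

1. Find the largest $m$, if any, such that $\beta_\sigma\subseteq\gamma$ for some $\sigma\in Z_m$. Only $m<|\gamma|$ can qualify.
2. If $m$ exists and $\alpha_\sigma\subseteq\gamma$ for some $\sigma\in Z_m$, output a standard program for $\Theta(\varphi_{q(\sigma\#)})$. Otherwise output a program for the empty function.

**End**

**Claim 12** *The total machine $\mathbf N$ witnesses $\Theta(T(\mathcal X))\in\mathbf I$.*

PROOF. Let $y\in\mathcal X$ and $g=\Theta(T(y))$. Fix $m$ and put $\tau=y[m]$, so that $\tau\in Z_m$.

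- If $y(m)\ne\#$, then $g$ extends $\Theta(T(\tau)0^L)$. By steps 2 and 4 it extends no $\beta_\sigma$ with $\sigma\in Z_m$.
- If $y(m)=\#$, then $\beta_\tau\subseteq\alpha_\tau\subseteq g$, and $g$ extends no other $\alpha_\sigma$ with $\sigma\in Z_m$.

Hence $\mathbf N$ converges on $g$ to a program for $\Theta(\varphi_{q(\nu)})=g$, where $\nu$ ends with the last $\#$ of $y$.

It remains to check conformity when $\mathcal X=\mathcal V$. Suppose that on $\gamma\subseteq g$ the machine conjectures $\Theta(\varphi_{q(\nu)})$. By the above, $\nu\subseteq y$. If $y$ has no later $\#$, the conjecture is correct.

Otherwise let $\tau\#$ be the next prefix of $y$ ending in $\#$. Then $\beta_\tau\subseteq g$, but $\beta_\tau\not\subseteq\gamma$ by the maximality of $m$. So $\gamma$ is a proper prefix of $\beta_\tau$, and therefore a prefix of $g_\tau$. It follows that $\gamma\subseteq\Theta(T(\tau b))$ for all three letters $b$. By (2), $\varphi_{q(\nu)}$ is a prefix of $T(\tau)$ or extends some $T(\tau b)$. In the first case the conjectured function is a prefix of $g$, and in the second it extends $\gamma$. □

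Claims 11 and 12 prove the lemma. ∎

**Theorem 13** *Let* **I** *be* **Ex** *or* $\mathcal R$**Conf**, *and let* **J** *be countably generated. If some $\mathcal C\in\mathbf I$ has no copy in* **J**, *then some subclass of $\mathcal R_{0,1}$ is in $\mathbf{RobustI}-\mathbf J$.*

PROOF. Let $\mathcal X$ be as in Lemma 9, and let $\mathfrak F$ consist of the copies of $\mathcal X$ inside $\mathcal R_{0,1}$. The unary code shows that $\mathfrak F$ is nonempty. By Lemma 8, each member of $\mathfrak F$ includes a copy of $\mathcal C$, so it is not in **J**.

Given $E(\mathcal X)\in\mathfrak F$ and a general recursive $\Theta$, apply Lemma 9 to $\Theta\circ E$. Then $E(T(\mathcal X))$ is in $\mathfrak F$, is contained in $E(\mathcal X)$, and has its $\Theta$-image in **I**. Proposition 7 applies. ∎

**Corollary 14** *Let* **I** *be* **Ex** *or* $\mathcal R$**Conf**, *and let* **J** *be countably generated and invariant. Then $\mathbf{RobustI}\subseteq\mathbf J$ iff $\mathbf I\subseteq\mathbf J$.*

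PROOF. By invariance, a class in $\mathbf I-\mathbf J$ has no copy in **J**. The other direction follows from $\mathbf{RobustI}\subseteq\mathbf I$. ∎

Taking **I** = **Ex** and **J** = **Reliable** gives Fulk's theorem. Taking **I** = $\mathcal R$**Conf** and **J** = **Cons** answers the questions left open in Sections 4 and 6 of [CJSW04].

**Corollary 15** *$\mathbf{Robust}\mathcal R\mathbf{Conf}\not\subseteq\mathbf{Cons}$. Hence neither* **RobustEx** *nor* **RobustConf** *is contained in* **Cons**, *and* **RobustCons** *is a proper subset of* **RobustConf**.

Corollary 14 is false for **I** = **Reliable**. Indeed, $\mathbf{RobustReliable}=\mathbf{NUM}$ by [Zeu86], so $\mathbf{RobustReliable}\subseteq\mathbf{Conf}$, whereas $\mathbf{Reliable}\not\subseteq\mathbf{Conf}$.

## 4 Robust Learning and Confidence

Steering the image costs extra mind changes, and a confident learner has a limited supply of them. We therefore replace the single hardest class by a sequence of classes with growing supplies. Each operator may use up part of the supply.

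**Theorem 16** *Let* **J** *be countably generated. If some $\mathcal C\in\mathbf{Confident}$ has no copy in* **J**, *then some subclass of $\mathcal R_{0,1}$ is in $\mathbf{RobustConfident}-\mathbf J$.*

PROOF. Let $\mathbf M$ learn $\mathcal C$ confidently. By delaying its outputs we may take it to be total. Let $\Omega$ consist of $\Lambda$ and the strings $\sigma a$ with $\mathbf M(\sigma a)\ne\mathbf M(\sigma)$. Put $\sigma\prec\tau$ if $\sigma$ properly extends $\tau$. Add to $\Omega$ two new elements $\bot\prec\top$, incomparable with the rest.

By confidence, $\prec$ is a recursive well-founded partial order. So is its lexicographic extension to each $\Omega^n$. We read tags as codes of finite sequences over $\Omega$.

For $n\ge1$, call $\sigma\in A^*$ *$n$-legal* if its tags, from left to right, form a strictly descending sequence in $\Omega^n$. This is decidable. Let $\mathcal U_n$ consist of the members of $\mathcal U$ all of whose prefixes are $n$-legal.

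In this proof, $\mathrm{ann}(\rho,p,d)$ is the shortest string $\rho0^j\#$ whose last letter names $p$ and has tag $d$. As in Lemma 8, $p'$ denotes a program for the image of $\varphi_p$ under the recoding being defined.

The class $\mathcal C$ has a copy inside $\mathcal U_1$. To see this, start with $S(\Lambda)=\mathrm{ann}(\Lambda,\mathbf M(\Lambda)',(\Lambda))$. Let $S(\sigma a)=S(\sigma)1^a0$ if $\mathbf M(\sigma a)=\mathbf M(\sigma)$, and $S(\sigma a)=\mathrm{ann}(S(\sigma)1^a0,\mathbf M(\sigma a)',(\sigma a))$ otherwise.

Let $1\le m<k$ and $\delta\in\Omega^{k-m}$. Call a $k$-legal string $\rho$ *$\delta$-open* if the first $k-m$ entries of each of its tags form a sequence $\succ\delta$. For such $\rho$, let $\mathrm{Ext}_k(\rho,\delta)$ be the set of its $k$-legal extensions in which every further tag begins with $\delta$.

We can then compute a recoding $S_{\rho,\delta}$ that maps $\mathcal U_m$ into $\mathcal U_k$ and maps $m$-legal strings into $\mathrm{Ext}_k(\rho,\delta)$. It is given by
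$$S(\Lambda)=\rho,\qquad S(\sigma a)=S(\sigma)1a\quad(a\in\{0,1\}),\qquad S(\sigma\#)=\mathrm{ann}(S(\sigma)0,p',\delta d),$$
where the last letter of $\sigma\#$ names $p$ and has tag $d$.

A *system* $E$ is a $K$-recursive sequence of indices of recodings $E_1,E_2,\dots$ into $\{0,1\}^*$ with $0^n\subseteq E_n(\Lambda)$. Its class is $\mathcal G(E)=\bigcup_nE_n(\mathcal U_n)$. Prefixing the unary code with $0^n$ gives a system. Each $\mathcal G(E)$ includes a copy of $\mathcal C$ and so is not in **J**. By Proposition 7, it suffices to prove the following.

**Claim 17** *For each system $E$ and each general recursive $\Theta$ there is a system $E'$ with $\mathcal G(E')\subseteq\mathcal G(E)$ and $\Theta(\mathcal G(E'))\in\mathbf{Confident}$.*

PROOF. Write $\Gamma_k=\Theta\circ E_k$. For each $n\geq 1$ we shall find, recursively in $K$, a number $k\ge n$, a recoding $T$ and a total machine $\mathbf B_n$ such that

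(i) $T(\mathcal U_n)\subseteq\mathcal U_k$;

(ii) $\mathbf B_n$ outputs only finitely many different numbers on each total function;

(iii) on each $g\in\Gamma_k(T(\mathcal U_n))$, some output of $\mathbf B_n$ is at least as large as a program for $g$.

*Case 1:* For every $m\geq1$ there are $k>m$, $\delta\in\Omega^{k-m}$, a $k$-legal $\delta$-open $\rho$ and a finite $F\subseteq A^*$ such that
$$(\forall w\in\mathrm{Ext}_k(\rho,\delta))(\exists u\in F)\,[\Gamma_k(w)\subseteq\Gamma_k(u0^\infty)].\tag{3}$$

The oracle $K$ decides (3), so it can find such data for $m=n$. Let $T=S_{\rho,\delta}$. Then $\Gamma_k(T(\mathcal U_n))\subseteq\{\Gamma_k(u0^\infty)\mid u\in F\}$. Let $\mathbf B_n$ constantly output a bound on programs for these functions.

*Case 2:* Some $m$ has no such data.

Fix this $m$, and given $n$ put $k=n+1+m$. We build $T$ by levels, starting from $T(\Lambda)=\Lambda$. We maintain that, for $n$-legal $\sigma$, the string $T(\sigma)$ is $k$-legal and each of its tags begins with a tag of $\sigma$. Let $Z$ be the set of $n$-legal strings of the current length.

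1. Treat in turn the $\sigma\in Z$ for which $\sigma\#$ is $n$-legal. Let $d_\sigma$ be the last tag of $\sigma\#$. Then $T(\sigma)$ is $d_\sigma\top$-open. Let $F$ consist of all $T(\tau)$ with $\tau\in Z$, and of the $w_\tau$ already found at this level. Search for $w_\sigma\in\mathrm{Ext}_k(T(\sigma),d_\sigma\top)$ with $\Gamma_k(w_\sigma)\not\sim\Gamma_k(u0^\infty)$ for all $u\in F$. The search succeeds because (3) fails.
2. Find $\ell$ such that the strings $\alpha_\sigma=\Gamma_k(w_\sigma0^\ell)$ are pairwise incomparable. Put $T(\sigma\#)=\mathrm{ann}(w_\sigma0^\ell,p(\sigma\#)',d_\sigma\bot^{m+1})$.
3. Find $L\geq1$ exceeding the lengths of these $T(\sigma\#)$ and such that each $\Gamma_k(T(\tau)0^L)$, $\tau\in Z$, is at least as long as every $\alpha_\sigma$. Put $T(\tau a)=T(\tau)0^La$ for $\tau\in Z$ and $a\in\{0,1\}$.
4. In all remaining cases put $T(\sigma a)=T(\sigma)a$.

This is a recoding, and the invariant is preserved. If the last $\#$ of $y\in\mathcal U_n$ names $p$, then the last $\#$ of $T(y)$ names $p'$. This gives (i).

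By construction, $\alpha_\sigma$ conflicts with $\Gamma_k(T(\tau))$ for every $n$-legal $\tau\ne\sigma\#$ of length $|\sigma|+1$. Also $\Gamma_k(T(\sigma))\subseteq\alpha_\sigma\subseteq\Gamma_k(T(\sigma\#))$, and the $\alpha_\sigma$ of one level are pairwise incomparable. Hence, for any total $g$, the strings $\sigma\#$ with $\alpha_\sigma\subseteq g$ are pairwise comparable. They are $n$-legal and end in $\#$, so by well-foundedness there are only finitely many.

Let $\mathbf B_n(\gamma)$ be the maximum of the standard programs for $\Gamma_k(T(\varphi_{p(\sigma\#)}))$, taken over those $\sigma$ with $|\sigma|<|\gamma|$ and $\alpha_\sigma\subseteq\gamma$. Let it be 0 if there are none. Then (ii) holds, and the last $\#$ of $y\in\mathcal U_n$ gives (iii). Indices for $T$ and $\mathbf B_n$ are computed from $n$ and an index for $E_k$. This completes Case 2.

In either case put $E'_n=E_k\circ T$. This is a system, and $\mathcal G(E')\subseteq\mathcal G(E)$. We now compute a bound $b(\gamma)$.

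- If $\gamma\subseteq\Theta(0^\infty)$, let $b(\gamma)$ be a fixed program for $\Theta(0^\infty)$.
- Otherwise let $t$ be least with $\Theta(0^t)\not\sim\gamma$. For $1\le n<t$, run the stage $|\gamma|$ approximation to the index of $\mathbf B_n$ for $|\gamma|$ steps on each prefix of $\gamma$. Let $b(\gamma)$ be the largest output seen, or 0 if there is none.

On every total $g$ the number $t$, if it exists, stabilizes, and so do the finitely many relevant indices. By (ii), $b$ converges on $g$. If $g\in\Theta(E'_n(\mathcal U_n))$ and $g\ne\Theta(0^\infty)$, then $\Theta(0^n)\subseteq g$, so $n<t$. By (iii), the limit of $b$ then bounds a program for $g$.

Finally we amalgamate as in [FW79]. On $\gamma$, form the set of $p\le b(\gamma)$ with $\varphi_{p,|\gamma|}\sim\gamma$. Output a program, depending only on this set, that dovetails its members and returns the first value found. The set stabilizes on every total $g$, so the learner is confident. It is correct whenever the limit of $b$ bounds a program for $g$. □

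This proves the theorem. ∎

**Corollary 18** *If* **J** *is countably generated and invariant, then $\mathbf{RobustConfident}\subseteq\mathbf J$ iff $\mathbf{Confident}\subseteq\mathbf J$. In particular, $\mathbf{RobustConfident}\not\subseteq\mathbf{Conf}$.*

## 5 Robust Behaviourally Correct Learning

A **Bc**-learner may need infinitely many different programs on one function, so transmitting a final program is no longer enough. We show instead that every operator is constant or one-one on a suitable copy of a hardest class. This leads to Theorem 21.

Let $W_0,W_1,\dots$ be a standard enumeration of the recursively enumerable sets of binary strings. Let $P_e$ be the set of infinite binary sequences with no prefix in $W_e$, and put
$$P=\{0^\infty\}\cup\bigcup_e0^e1P_e.$$
Fix a recursive binary tree $Z$ whose set of infinite branches is $P$. Write $[\sigma]$ for the set of infinite binary extensions of $\sigma$. Let $\mathcal Y$ be the class of isolated points of $P$.

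If $P\cap[\sigma]=\{y\}$, then $y$ is computable uniformly in $\sigma$. To find $y(x)$, search for a level above $x$ and $|\sigma|$ at which all extensions of $\sigma$ in $Z$ agree at $x$. Outputting this program on input $\sigma$ shows that $\mathcal Y\in\mathbf{Bc}$. Every copy of $\mathcal Y$ is also in **Bc**: decode the data, run this learner, and encode its conjecture.

**Lemma 19** *Let* **J** *be countably generated, invariant and patient. If $\mathcal Y\in\mathbf J$, then $\mathbf{Bc}\subseteq\mathbf J$.*

PROOF. Let $\mathcal C\in\mathbf{Bc}$. Its unary code is again in **Bc**, so by invariance we may assume $\mathcal C\subseteq\mathcal R_{0,1}$. Let $\mathbf M$ learn $\mathcal C$. Choose a one-one recursive $e$ such that $P_{e(n)}$ consists of the binary sequences $x$ for which there is no $m\ge n$ with $\varphi_{\mathbf M(x[m])}(m)$ defined and different from $x(m)$.

For $f\in\mathcal C$ there is a least $n=a(f)$ with $f\in P_{e(n)}$, and a total machine computes it in the limit. Take $m\ge a(f)$ so large that all conjectures on $f$ from $f[m]$ on are correct. By induction on the arguments, $f$ is the only member of $P_{e(a(f))}$ extending $f[m]$.

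Thus the recoding given by $\Lambda\mapsto\Lambda$ and $n\sigma\mapsto0^{e(n)}1\sigma$ maps $\{a(f)\cdot f\mid f\in\mathcal C\}$ into $\mathcal Y$. Invariance and patience give $\mathcal C\in\mathbf J$. ∎

**Lemma 20** *For every recursive operator $\Psi$, general recursive or not, there is a recoding $T$ with $T(\mathcal Y)\subseteq\mathcal Y$ such that one of the following holds.*

(a) *$\Psi(T(\mathcal Y))$ contains at most one total function.*

(b) *There is a recoding $T'$ with $\Psi(T(y))=T'(y)$ for all $y\in\mathcal Y$.*

PROOF. By the recursion theorem we enumerate a set $W_e$ while knowing $e$. In other words, we may *remove* from $P$ any cones inside $[0^e1]$.

Put $t(\Lambda)=0^e1$, and treat the nodes $\sigma\in Z$ one at a time, in order of length. When the turn of $\sigma$ comes, $t(\sigma)$ is defined and no part of $[t(\sigma)]$ has been removed. For $s=0,1,\dots$ do the following.

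1. Look for $\tau_0,\tau_1\in Z$ of length $s$ with $\Psi(t(\sigma)\tau_0)\not\sim\Psi(t(\sigma)\tau_1)$.
2. If there are none, remove $[t(\sigma)\tau]$ for each binary $\tau\notin Z$ of length $s$, and continue with $s+1$.
3. If they exist, put $t(\sigma i)=t(\sigma)\tau_i$ for $i=0,1$. Remove all cones $[t(\sigma)\tau]$ with $|\tau|=s$, except the cones $[t(\sigma i)]$ with $\sigma i\in Z$. Pass to the next node.

All prefixes of $\tau_i$ are in $Z$, so the cones retained in step 3 are untouched, as required.

*Case 1:* The turn of some $\sigma$ never ends.

Then $P\cap[t(\sigma)]=t(\sigma)P$. So the recoding $T(\tau)=t(\sigma)\tau$ maps $\mathcal Y$ into $\mathcal Y$. Since step 1 never succeeds, no two members of $T(\mathcal Y)$ have conflicting images. This gives (a).

*Case 2:* Every turn ends.

Then $t$ is defined on the nodes of $Z$ and their immediate successors. On these strings put $T=t$ and $T'=\Psi\circ t$. For $\sigma\notin Z$ put $T(\sigma a)=T(\sigma)a$ and $T'(\sigma a)=T'(\sigma)a$. Both maps are recodings, by step 1.

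By step 3, $P\cap[0^e1]=T(P)$. If $[\sigma]$ isolates $y$ in $P$, then $[T(\sigma)]$ isolates $T(y)$. Hence $T(\mathcal Y)\subseteq\mathcal Y$, and (b) holds. ∎

**Theorem 21** *Let* **J** *be countably generated, invariant and patient, and suppose that $\mathbf{Bc}\not\subseteq\mathbf J$. Then there is a class $\mathcal S\subseteq\mathcal R_{0,1}$, not in* **J**, *such that for every recursive operator $\Psi$:*

(a) *$\Psi(\mathcal S)\cap\mathcal R\in\mathbf{Bc}$;*

(b) *if $\Psi(\mathcal S)\cap\mathcal R$ is infinite, then it is not in* **J**.

PROOF. By Lemma 19 and invariance, no copy of $\mathcal Y$ is in **J**. Let $\mathcal L_0,\mathcal L_1,\dots$ generate **J**, and list the recursive operators as $\Psi_0,\Psi_1,\dots$.

Let $E_0$ be the identity. Let $E_{k+1}=E_k\circ T_k$, where $T_k$ is given by Lemma 20 for $\Psi_k\circ E_k$. The classes $\mathcal G_k=E_k(\mathcal Y)$ form a decreasing sequence. Call $k$ *splitting* if alternative (b) of the lemma holds at step $k$.

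If $k$ is splitting, then $\Psi_k(\mathcal G_j)$ is a copy of $\mathcal Y$ for every $j>k$. So for each $m$ we can pick $f_{k,m}\in\mathcal G_{k+m+1}$ with $\Psi_k(f_{k,m})\in\mathcal R-\mathcal L_m$. Let $\mathcal S$ consist of all these functions.

For each $k$, the class $\mathcal S-\mathcal G_{k+1}$ is finite. If $k$ is not splitting, then $\Psi_k(\mathcal S)\cap\mathcal R$ is therefore finite. If $k$ is splitting, then this class lies inside a copy of $\mathcal Y$ apart from finitely many functions, so it is in **Bc**. It is also contained in no $\mathcal L_m$. This proves (a) and (b).

Since $\mathcal Y$ has more than one member, an index of the identity operator is splitting. So $\mathcal S\notin\mathbf J$. ∎

**Corollary 22** *If* **J** *is countably generated, invariant and patient, then $\mathbf{RobustBc}\subseteq\mathbf J$ iff $\mathbf{Bc}\subseteq\mathbf J$.*

With **J** = **Ex** this is the theorem of [Jai99]. It also shows that an oracle suffices for **Ex**-learning all classes in **RobustBc** only if it suffices for all classes in **Bc**. For teams we obtain the following.

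**Corollary 23** *There is an infinite robustly* **Bc**-*learnable class none of whose infinite general recursive images can be learned by a finite team of* **Ex**-*learners.*

PROOF. By Theorem 2(c) and Lemma 19, $\mathcal Y\notin\mathbf{Team}_n\mathbf{Ex}$ for every $n$. Apply Theorem 21 to $\mathbf J=\bigcup_n\mathbf{Team}_n\mathbf{Ex}$. ∎

## 6 Robust Learning versus Countably Generated Types

Theorems 13 and 16 do not require **J** to be invariant. One class without a copy in **J** is enough. We use this to compare robust learning with its uniform version.

**Theorem 24** *Let* **I** *be* **Ex**, $\mathcal R$**Conf**, **Confident** *or* **Bc**. *No countably generated type* **J** *satisfies $\mathbf{RobustI}\subseteq\mathbf J\subseteq\mathbf{RobustBc}$. In particular,* **RobustI** *is not countably generated.*

PROOF. Let $\mathcal D$ consist of the $y\in\mathcal R_{0,1}$ for which there is exactly one $p$ with $y(2p+1)=1$, and this $p$ is a program for $x\mapsto y(2x)$. Conjecturing the empty function until $p$ appears shows that $\mathcal D\in\mathcal R\mathbf{Conf}\cap\mathbf{Confident}$.

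Every copy $T(\mathcal D)$ is mapped back onto $\mathcal D$ by a general recursive operator. Having decoded $\sigma$, this operator outputs 1 if its argument extends $T(\sigma1)$, and 0 otherwise. Deleting the odd positions then maps $\mathcal D$ onto $\mathcal R_{0,1}$. By Theorem 2(b), no copy of $\mathcal D$ is in **RobustBc**.

Theorems 13 and 16 now give the result for the first three types. The case of **Bc** follows from that of **Ex**. ∎

Fix an effective numbering $\Theta_0,\Theta_1,\dots$ of the recursive operators. A class $\mathcal C$ is *uniformly* robustly **Bc**-learnable if there is a recursive $h$ such that machine number $h(e)$ **Bc**-learns $\Theta_e(\mathcal C)$ whenever $\Theta_e$ is general recursive. This type is countably generated, with one generating class for each $h$. It remains so if $h$ may use a fixed oracle.

**Corollary 25** *For every oracle, each of* $\mathbf{Robust}\mathcal R\mathbf{Conf}$ *and* **RobustConfident** *contains a class that is not uniformly robustly* **Bc**-*learnable, even if $h$ may use that oracle.*

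This includes the separations of robust from uniformly robust **Confident**-, **Ex**- and **Bc**-learning in [CJSW04].

Neither hypothesis of Theorem 13 can be omitted. The type **J** = **RobustEx** contains no copy of $\mathcal D$, so countable generation is needed. On the other hand, the classes that are in **Ex** after deletion of the odd positions form a countably generated type. It includes **RobustEx** but omits $\mathcal D$. So "has no copy in **J**" cannot be weakened to "is not in **J**".

## 7 Conclusion

For **Ex**, $\mathcal R$**Conf** and **Confident**, every separation from a countably generated invariant type has a robust witness. For **Bc** the same holds against types that are also patient. Within this scope, requiring robustness eliminates no separation, whether or not its original proof used self-reference. The consistency theorem of [CJSW04] therefore depends essentially on uniformity.

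Our witnesses are selected non-effectively, and we do not claim that they are natural classes. We have also not determined all types **I** for which a transfer theorem holds. It fails for **Reliable**, and our proofs do not cover **Cons**, **Conf** or team learning in the role of **I**.
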